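# Equilibrium Selection by Random Paradigm Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who replace badly performing beliefs with random ones are known to approach equilibrium in a repeated game. We ask which equilibrium. Our players best respond exactly to probabilistic beliefs with finite memory. They replace a belief that fails a sufficiently precise test with one drawn independently across memory states, and neither test nor draw need refer to payoffs. Suppose that some feasible payoff is strictly individually rational, and that memory is long, but not exponentially long, relative to the players' horizon. As the players become patient, they settle on approximate Nash equilibria whose payoffs converge in probability to an explicit solution. If they cannot all obtain what a typical random belief promises, this solution is weakly efficient, and with two players it is unique. With enough cheap talk, and full-support priors that give weight to certain forecasts, this proviso is unnecessary and the solution is independent of the priors. For two equally patient players it then tends, as messages become plentiful, to the Kalai–Rosenthal bargaining solution. We also find the exact doubly exponential growth rate of the number of belief revisions. *Journal of Economic Literature* Classification: C73; C78; D83.

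Key Words: Repeated games; equilibrium selection; paradigm shifts; bargaining; branching random walk.

## 1 Introduction

Bayesian players whose priors contain a grain of truth come to play an approximate Nash equilibrium of a repeated game (Kalai and Lehrer 1993a). Foster and Young (2003) and Norman (2012) do without the grain of truth by letting a player discard a failing belief and draw another at random, a "paradigm shift" in the language of Weinstein (2011). Noguchi (2015) obtains convergence from specially constructed priors. For patient players, however, the folk theorem leaves "some equilibrium" with little predictive content. Which equilibrium does a blind search through beliefs actually find?

Existing answers add an ingredient that does the selecting. Norman (2006) obtains efficiency by making hypothesis testers conservative in adopting new hypotheses. Jindani (2022), the closest earlier work, obtains efficient subgame-perfect equilibria by adding payoff-sensitive experimentation; different specifications of it give the Kalai–Smorodinsky and maxmin bargaining solutions. Pradelski and Young (2012) and Yang and Wu (2025) use payoff-sensitive experimentation in stage games, and Wang and Wu (2026) study selection in Markov games and repeated games with bounded recall.

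This paper shows that random paradigm shifts can select by themselves. Our players know only their own payoffs, never experiment, and keep any belief that predicts well. Selection occurs because pessimistic beliefs are scarce. A patient player accepts a low payoff only if he believes that every deviation would go badly, as would every attempt to recover from it, and so on for a long time. The number of contingencies about which he must be pessimistic is exponential in his horizon, so a random belief is this pessimistic with doubly exponentially small probability. The search therefore ends at the payoffs that require the least pessimism from the player of whom most is required.

Theorem 1 identifies these payoffs, and the number of shifts needed to reach them, in any finite game with a strictly individually rational feasible payoff. It yields efficiency whenever the payoffs promised by typical random beliefs are jointly infeasible. With uniformly random deterministic beliefs, for instance, equally patient players learn to cooperate in every symmetric prisoner's dilemma in which mutual cooperation uniquely maximizes total payoff. Theorem 2 shows that cheap talk removes the infeasibility proviso, along with any dependence on the prior within a broad class. As the number of messages grows, a classical bargaining solution emerges.

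The results have limits. Unlike Norman (2012), we use beliefs with finite memory, which must be long but not exponentially long relative to the horizon. The prior must be independent across memory states, so it has no bias towards simple beliefs. With three or more players we obtain a set of weakly efficient payoffs, which need not be a singleton. Finally, the selection is a very long-run one: when the promised payoffs are jointly infeasible, the number of shifts is doubly exponential in the horizon.

Doubly exponential lower tails are known for the maximum of a branching random walk (Hu 2016, Chen and He 2018). Lemma 2 is a counterpart for a discounted decision tree with chance moves, where the entropy of the forecasts enters the rate.

## 2 Learning with Random Paradigm Shifts

The stage game $G$ has $n\ge2$ players, finite action sets $X_i$ with at least two elements, and payoffs $u_i:X\to[0,1]$, where $X=\prod_iX_i$. Let $F$ be the convex hull of $u(X)$, and let $\bar u_i=\max_xu_i(x)$. The game is repeated with perfect monitoring. Player $i$ has discount factor $\rho_i$, and discounted payoffs are normalized by $1-\rho_i$.

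A *state* $s=(s_1,\dots,s_K)\in X^K$ lists the last $K$ action profiles, with $s_K$ the most recent. The initial state is arbitrary. For a finite word $w$ over $X$, let $s\cdot w$ be the state reached from $s$ when $w$ is played.

A *forecast* for player $i$ is an element $\beta$ of $\prod_{j\ne i}\Delta(X_j)$, viewed as a distribution on $X_{-i}$. A *belief* $b$ assigns a forecast to each state, so it is a profile of behavior strategies for the opponents. Its value $W_b$ solves

$$W_b(s)=\max_{a\in X_i}\sum_{y\in X_{-i}}b(s)(y)\big[(1-\rho_i)u_i(a,y)+\rho_iW_b(s\cdot(a,y))\big].$$

The player always takes a maximizing action, breaking ties by a fixed order.

Fix a probability measure $\nu_i$ on forecasts whose support $B_i$ contains every degenerate forecast. A *random belief* has independent forecasts with law $\nu_i$ at all states. Each player starts with a random belief. Whenever he rejects his belief he undergoes a *paradigm shift*, and draws a new one independently of everything else.

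Rejection is governed by a test with tolerance $\varepsilon\in[0,1/2)$. A period is a *hit* for a player if his forecast gave the opponents' realized profile probability at least $1-\varepsilon$, and a *miss* otherwise. The *mode* of a forecast is its most likely profile, with ties broken by a fixed order. Players randomize independently, and may use any tests with the following properties, for fixed constants $\alpha,\pi\in(0,1/2)$.

- **(T1)** A belief that has scored only hits since its adoption is retained.
- **(T2)** If, from some date on, a state recurs infinitely often and is always followed by the same profile, which is a miss, then the belief is eventually rejected with probability one.
- **(T3)** If the mode has failed to occur in each of the last $\ell\geq1$ periods under the current belief, and the probabilities $p_1,\dots,p_\ell$ of those modes satisfy $\prod_t(1-p_t)\le\alpha$, then the belief is rejected with probability at least $\pi$.

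One example is to shift with probability $\pi$ after every miss. A more statistical example combines the significance test in (T3) with a frequency test at each state, in the manner of Foster and Young (2003).

Let $\mu_i=\min_{\beta\in B_i}\max_au_i(a,\beta)$. This is the usual minmax payoff if $\nu_i$ has full support, and the pure minmax payoff if forecasts are degenerate. Every random belief has $W_b\ge\mu_i$. We hold $G$, the $\nu_i$ and constants $r_i>0$ fixed, and let a parameter $h$ tend to zero under three assumptions.

- **(A1)** Some $v\in F$ has $v_i>\mu_i$ for all $i$.
- **(A2)** $1-\rho_i=r_ih$, $hK\to\infty$, and $h\log K\to0$.
- **(A3)** $\varepsilon/h\to0$, and $\nu_i\{\beta:\beta(y)\ge1-\varepsilon\}\ge\exp(-e^{o(1/h)})$ for all $i$ and $y$.

For example, (A2) allows $K=\lceil h^{-2}\rceil$. Assumption (A3) holds for uniform $\nu_i$ with $\varepsilon=h^3$, and for $\nu_i$ uniform on the degenerate forecasts with $\varepsilon=0$.

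We now define the solution. Attach independent forecasts with law $\nu_i$ to all finite words over $X$. Call this belief with unbounded memory the *random tree*. Let $V^T$ be the greatest expected sum of $i$'s payoffs over $T$ periods against it. His *aspiration* is

$$\gamma_i=\sup_T\ \mathrm E V^T/T .$$

Taking $T=1$ gives $\gamma_i\ge\int\max_au_i(a,\beta)\,d\nu_i$. Since $\bar u_i>\mu_i$ and $B_i$ contains the degenerate forecasts, it follows that $\mu_i<\gamma_i\le\bar u_i$.

Writing $H$ for entropy, define

$$\psi_i(\lambda)=\min_{\beta\in B_i}\frac1\lambda\Big[H(\beta)+\log\sum_{a\in X_i}e^{\lambda u_i(a,\beta)}\Big],\qquad\lambda>0.\tag{1}$$

For each $\beta$ the minimand is strictly decreasing in $\lambda$. Also $\psi_i(\lambda)\ge\lambda^{-1}\log2$ and $\mu_i<\psi_i(\lambda)\le\mu_i+\lambda^{-1}\log|X|$. Hence $\psi_i$ has a continuous, strictly decreasing inverse $\lambda_i:(\mu_i,\infty)\to(0,\infty)$. For $v>\mu_i$ and $c\ge0$, put

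$$I_i(v)=\int_{\min\{v,\gamma_i\}}^{\gamma_i}\lambda_i(w)\,dw,\qquad d_i(c)=\inf\{v>\mu_i:I_i(v)\le r_ic\}.$$

The *demand* $d_i(c)$ is continuous in $c$. It starts at $\gamma_i$ and falls towards $\mu_i$, strictly so long as it exceeds $\mu_i$. By (A1) there is a least $c^*\ge0$ at which some feasible payoff meets all the demands. The *solution* is

$$S=\{v\in F:v_i\ge d_i(c^*)\text{ for all }i\}.$$

## 3 The Scarcity of Pessimism

Fix a player and drop his subscript. Let $m\ge2$ be the number of his actions, and $k$ the number of his opponents' profiles. Let $V$ be the discounted value of the random tree, and $\beta$ the forecast at its root. The values $V_{a,y}$ of the subtrees are independent copies of $V$, independent of $\beta$, and

$$V=\max_a\big[(1-\rho)u(a,\beta)+\rho Z_a\big],\qquad Z_a=\sum_y\beta(y)V_{a,y}.\tag{2}$$

**Lemma 1** *As $\rho\to1$, $V\to\gamma$ in probability.*

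**Proof.** Summation by parts gives $V\le(1-\rho)^2\sum_{T\ge1}\rho^{T-1}V^T$, so $\mathrm EV\le\gamma$. Playing optimally in successive blocks of $T$ periods gives

$$\mathrm EV\ge\frac{(1-\rho)\rho^{T-1}}{1-\rho^T}\,\mathrm EV^T,$$

because each block faces forecasts independent of the earlier ones. Hence $\mathrm EV\to\gamma$.

For concentration we use the argument of Dekking and Host (1991). By (2), $|V-\max_aZ_a|\le1-\rho$. Given $\beta$, the $Z_a$ are independent and identically distributed with mean $\mathrm EV$. So for $a\ne a'$,

$$\mathrm E|Z_a-\mathrm EV|\le\mathrm E|Z_a-Z_{a'}|=2\big(\mathrm E\max\{Z_a,Z_{a'}\}-\mathrm EV\big)\le2(1-\rho).$$

Thus $\mathrm E|V-\mathrm EV|\le(2m+1)(1-\rho)$. ■

Write $\Lambda(v)=-\log\Pr(V\le v)$. The next lemma is the source of the selection.

**Lemma 2** *For every $v>\mu$, $(1-\rho)\log(1+\Lambda(v))\to I(v)$ as $\rho\to1$.*

**Proof.** Put $\tau=(1-\rho)/\rho$. By (2), $V\le v$ if and only if

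$$\sum_y\beta(y)V_{a,y}\le v+\tau\big(v-u(a,\beta)\big)\quad\text{for all }a.\tag{3}$$

Since $\Lambda$ is nonnegative and nonincreasing, it suffices to prove the upper bound at $v_0\in(\mu,\gamma]$ and the lower bound at $v_0\in(\mu,\gamma)$.

*Upper bound.* Fix $\eta>0$. For $v\in[v_0,\gamma+\eta]$, let $\beta$ attain the minimum in (1) at $\lambda=\lambda(v)$, and set

$$\phi_a=e^{H(\beta)+\lambda(u(a,\beta)-v)},\qquad t_{a,y}=-\lambda^{-1}\log\big(\phi_a\beta(y)\big).$$

Then $\sum_a\phi_a=1$, so $t_{a,y}\in(0,\infty]$ and $\sum_{a,y}e^{-\lambda t_{a,y}}=1$. Also $\sum_y\beta(y)t_{a,y}=v-u(a,\beta)$, with $0\cdot\infty=0$. Replace the infinite entries of $t$ by large numbers, and reduce all entries slightly. This gives positive finite numbers satisfying

$$\sum_y\beta(y)t_{a,y}<v-u(a,\beta)\ \text{ for all }a,\qquad\sum_{a,y}e^{-(\lambda(v)+\eta)t_{a,y}}<1.\tag{4}$$

These inequalities survive small changes in $v$ and $\beta$. By compactness there are finitely many arrays $t$, and constants $\kappa,p_0>0$, with the following property. For each $v\in[v_0,\gamma+\eta]$, one of the arrays makes the last sum in (4) at most $1-2\kappa$, and satisfies the other inequalities on a set of forecasts of $\nu$-measure at least $p_0$. For that array, (3) gives

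$$\Lambda(v)\le\log(1/p_0)+\sum_{a,y}\Lambda(v+\tau t_{a,y}).$$

Define

$$g(v)=C\exp\Big\{\frac1\tau\int_v^{\gamma+2\eta}(\lambda(w)+\eta)\,dw\Big\},\qquad C=\max\{1,\kappa^{-1}\log(1/p_0)\}.$$

For small $\tau$ and all $v\in[v_0,\gamma+\eta]$, we have $v+\tau t_{a,y}\le\gamma+2\eta$. By uniform continuity of $\lambda$, we also have $\sum_{a,y}g(v+\tau t_{a,y})\le(1-\kappa)g(v)$. Lemma 1 gives $\Lambda\le1\le g$ on $[\gamma+\eta,\gamma+2\eta]$. As the $t_{a,y}$ are bounded away from zero, downward induction gives $\Lambda\le g$ on $[v_0,\gamma+2\eta]$. Letting $\tau\to0$ and then $\eta\to0$ proves the upper bound.

*Lower bound.* Fix $0<\eta<\min\{1,\gamma-v_0\}$. We begin with a crude estimate. Since $V\ge\min_yV_{a,y}-(1-\rho)$ for each of at least two actions $a$, the function $q(v)=k^2\Pr(V\le v)$ satisfies $q(v)\le q(v+1-\rho)^2$. By Lemma 1, $q(\gamma-\eta/2)\le1/e$ for small $\tau$. Iterating gives

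$$\Lambda(v)\ge2^{\lfloor\eta/(2(1-\rho))\rfloor}\ge1/\tau\qquad\text{for }v\le\gamma-\eta.\tag{5}$$

Now, for all real $w$ and $v$, put

$$\ell(w)=(1-\eta)\lambda(\max\{w,v_0\}),\qquad g(v)=\exp\Big\{\frac1\tau\int_v^{\gamma-\eta}\ell(w)\,dw\Big\}.$$

Let $\theta=\inf_v(1+\Lambda(v))/g(v)$. The ratio is infinite for $v<\mu$, and at least one for $v\ge\gamma-\eta$. Also $0<\theta<\infty$. We show that $\theta\ge1$.

Take $v\in[\mu,\gamma-\eta]$, write $\ell=\ell(v)$, and condition on $\beta\in B$. If $V\le v$, round each $V_{a,y}$ up to a multiple $z_{a,y}$ of $\tau^2$. At most $(\tau^{-2}+2)^{mk}$ arrays $z$ can result, and by (3) each satisfies

$$\sum_y\beta(y)\frac{z_{a,y}-v}{\tau}\le v-u(a,\beta)+\tau\quad\text{for all }a.$$

Since $\log g$ is convex, $g(z)\ge g(v)e^{-\ell(z-v)/\tau}$ for every $z$. Gibbs' inequality, $\log\sum_ye^{x_y}\ge H(\beta)+\sum_y\beta(y)x_y$, therefore gives

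$$\sum_{a,y}g(z_{a,y})\ge g(v)\sum_ae^{H(\beta)+\ell(u(a,\beta)-v-\tau)}\ge g(v)\,e^{\ell(\psi(\ell)-v-\tau)}.$$

We have $\psi(\ell(v))>v$ throughout the compact interval $[\mu,\gamma-\eta]$. So for small $\tau$ the last factor is at least $1+\kappa$, for some $\kappa>0$ independent of $v$, $\beta$ and $\tau$.

The probability that $V_{a,y}\le z_{a,y}$ for all $a,y$ is $\exp\{-\sum_{a,y}\Lambda(z_{a,y})\}$, and $\Lambda\ge\theta g-1$. Summing over arrays and integrating over $\beta$ yields

$$\Lambda(v)\ge\theta(1+\kappa)g(v)-mk\big(1+\log(\tau^{-2}+2)\big).$$

By (5), the subtracted term is at most $\kappa\Lambda(v)/2$ for small $\tau$. Hence

$$\theta\ge\min\Big\{1,\ \theta\,\frac{1+\kappa}{1+\kappa/2}\Big\},$$

which forces $\theta\ge1$. Thus $\tau\log(1+\Lambda(v_0))\ge(1-\eta)\int_{v_0}^{\gamma-\eta}\lambda(w)\,dw$, and we let $\eta\to0$. ■

To transfer these estimates to finite memory, we must know when different histories lead to different states. Put $D=\lfloor K/5\rfloor$, so that $\rho^D\to0$ by (A2). Note that if a word $w_1\dots w_L$ has periods $q$ and $q'$ with $q+q'\le L$, then

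$$w_{L+1-q}=w_{L+1-q-q'}=w_{L+1-q'}.\tag{6}$$

Call $s$ *repetitive* if its last $4D$ entries have a period $q\le D$. In that case let $\chi(s)=s_{K+1-q}$ be the profile that continues the pattern; by (6) it does not depend on $q$. A profile $x$ is *novel* at $s$ unless $s$ is repetitive and $x=\chi(s)$.

**Lemma 3**

*(a) The state $s$ and the states $s\cdot w$, where $1\le|w|\le D$ and $w_1$ is novel at $s$, are all distinct.*

*(b) If $s$ is repetitive, $x\ne\chi(s)$ and $|w|<2D$, then $s\cdot x\cdot w$ is not repetitive.*

*(c) Let $z^1,\dots,z^p$ be a cycle of profiles with least period $p\le D$, and let $\sigma^l$ be the state preceding $z^l$ when the cycle is repeated forever. The states $\sigma^l$ and $\sigma^l\cdot w$, where $1\le l\le p$, $1\le|w|\le D$ and $w_1\ne z^l$, are all distinct.*

**Proof.** (a) Different words of the same length give different states. Suppose that $s\cdot w=s\cdot w'$ with $q=|w'|-|w|>0$, where $w$ may be empty. Comparing entries shows that $s_{|w|+1},\dots,s_K$ has period $q$, and that $w'_1=s_{K+1-q}$. So $s$ is repetitive and $w'_1$ is not novel.

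(b) The last $4D$ entries of $s\cdot x\cdot w$ include $x$ and the last $2D$ entries of $s$. If they had a period $q'\le D$, then (6) would give $x=s_{K+1-q'}=\chi(s)$.

(c) The first $p$ entries of such a state determine a periodic sequence. The states $\sigma^l$ never depart from that sequence, whereas $\sigma^l\cdot w$ first departs from it at $w_1$. This identifies $w$. The $p$ entries before the departure, or the last $p$ entries if there is none, identify $l$. ■

By part (a), a random belief agrees in law with the random tree for $D$ periods after any novel profile. Hence the values $W_b(s\cdot x)$, for novel $x$, can be coupled to lie within $\rho^D$ of copies of $V$ that are independent of one another and of $b(s)$. Part (c) gives the same conclusion for the values $W_b(\sigma^l\cdot x)$ with $x\ne z^l$, jointly over $l$.

Call $y\in X_{-i}$ *admissible* at $s$ if $s$ is not repetitive or $y\ne\chi(s)_{-i}$.

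**Lemma 4** *Assume (A1) and (A2), and let $b$ be a random belief of player $i$.*

*(a) For every $c\ge0$ and $\eta>0$ there is $\xi>0$ such that, for small $h$,*

$$\Pr\big(\min_sW_b(s)<d_i(c)-\eta\big)\le\exp(-e^{(c+\xi)/h}).$$

*(b) Uniformly over states $s$, actions $a$ and admissible $y$, the probability that $b(s)(y)\ge1-\alpha$ and $a$ is the unique best response at $s$ is at least $\exp(-e^{o(1/h)})$.*

**Proof.** (a) If $d_i(c)-\eta\le\mu_i$, the probability is zero. Otherwise put $w=d_i(c)-\eta/2$, so that $I_i(w)>r_ic$. At each state $s$ there is an action $a$ such that $(a,y)$ is novel for every $y$: if $s$ is repetitive, take $a\ne\chi(s)_i$. Since

$$W_b(s)\ge\min_yW_b(s\cdot(a,y))-(1-\rho_i),$$

the coupling bounds the probability in question by $|X|^{K+1}e^{-\Lambda(w)}$ for small $h$. Now apply Lemma 2 and $K=e^{o(1/h)}$.

(b) Fix $\eta>0$ with $\gamma_i-2\eta>\mu_i$. All the profiles $(a',y)$, $a'\in X_i$, are novel. Consider the event that

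- $b(s)(y)\ge1-\min\{\alpha,\eta/4\}$;
- the copy of $V$ following $(a,y)$ exceeds $\gamma_i-\eta$;
- the copy following $(a',y)$ is at most $\gamma_i-2\eta$ for each $a'\ne a$.

On this event, $a$ is better than every other action by at least $\eta/2-o(1)$. By Lemma 1, its probability is at least a positive constant times $e^{-m\Lambda(\gamma_i-2\eta)}$. Lemma 2 completes the proof, since $I_i(\gamma_i-2\eta)\to0$ as $\eta\to0$. ■

## 4 Equilibrium Selection

Let $N$ be the number of periods at the end of which at least one player shifts. We first bound $N$ by exhibiting one way for the search to end.

We use the following estimate twice. Suppose that a belief $b$ of player $i$ scores hits all along a cycle of play. Compare $b$ with opponents who follow the cycle exactly until $i$ leaves it, and follow $b$ thereafter. The two can be coupled so that they first differ with probability at most $\varepsilon$ in each period. Starting from any state of the cycle, the payoffs that any strategy of $i$ earns against them therefore differ by at most

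$$\sum_{t\ge0}(1-\rho_i)\rho_i^t(t+1)\varepsilon=\frac{\varepsilon}{1-\rho_i}=o(1).\tag{7}$$

**Lemma 5** *Assume (A1)–(A3). For small $h$, $N$ is almost surely finite. For every $c>c^*$, $\Pr\big(N\le\exp(e^{c/h})\big)\to1$.*

**Proof.** Fix $c'\in(c^*,c)$. Move a point of $S$ slightly towards the payoff in (A1), and approximate the result by a rational mixture of action profiles. This gives a cycle $z^1,\dots,z^p$ of least period $p$ and average payoff $v$, and a number $\zeta>0$, such that

$$v_i-\zeta>\mu_i\quad\text{and}\quad I_i(v_i-\zeta)<r_ic'\qquad\text{for all }i.$$

The cycle does not depend on $h$. Let $\sigma^l$ be as in Lemma 3(c).

*Beliefs that sustain the cycle.* Say that a belief $b$ of player $i$ *sustains* the cycle if, for all $l$ and all $a\ne z_i^l$,

$$b(\sigma^l)(z^l_{-i})\ge1-\varepsilon\quad\text{and}\quad W_b\big(\sigma^l\cdot(a,z_{-i}^l)\big)\le v_i-\zeta+\rho_i^D.$$

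By (7), following the cycle from $\sigma^l$ is worth at least $v_i-o(1)$, while any other action is worth at most $v_i-\zeta+o(1)$. So for small $h$, $z_i^l$ is the unique best response at $\sigma^l$. If all players adopt sustaining beliefs at a state $\sigma^l$, then by (T1) nobody ever shifts again. By Lemma 3(c) and (A3), a random belief is sustaining with probability at least

$$\exp\big(-e^{o(1/h)}-p|X_i|\Lambda_i(v_i-\zeta)\big).\tag{8}$$

*Reaching the cycle.* Call a player *free* if he shifted at the end of the previous period. To *assign* $(a,y)$ to a free player is to ask that his new belief have the properties in Lemma 4(b). If his opponents then do not play $y$, (T3) makes him free again with probability at least $\pi$. Fix $\ell$ with $(1-1/|X|)^\ell\le\alpha$. Starting from any period in which someone is free, consider the following plan.

1. While some player $j$ is not free, assign to a free player an action different from the one attributed to him by $j$'s mode. Assign arbitrary actions to the other free players. This determines the profile to be played. Give every free player a $y$ that will not occur, and ask that he shift again. Continue with the same $j$ until he is free; by (T3) we may ask that this take at most $\ell$ periods.
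2. Once everyone is free, have them play $K$ successive terms of the cycle. In each period, give every player a $y$ that will not occur, and ask that he shift again.

An assignment can be inadmissible only at a repetitive state $s$. In step 2, moreover, it can be inadmissible only if the next term of the cycle differs from $\chi(s)$. The first time that the plan meets a repetitive state in step 1, or such a state in step 2, pick a free player $i$ and do the following instead.

- If some player who is not free is about to depart from $\chi(s)$, ask that $i$'s new forecast give $\chi(s)_{-i}$ probability at least $1-\alpha$. This has probability bounded away from zero.
- Otherwise, assign $i$ an action other than $\chi(s)_i$, and assign the other free players their components of $\chi(s)$, each with an admissible $y$.

In both cases the profile played differs from $\chi(s)$ and $i$'s mode fails. Ask that $i$ shift again, and restart the plan.

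The restarted plan is never obstructed. By Lemma 3(b), its first $2D$ states are not repetitive. After that, provided $h$ is so small that $n\ell+p\le D$, the last $D+p$ profiles are successive terms of the cycle. By (6), if the state is then repetitive, $\chi(s)$ is the next term of the cycle.

Thus, within $L=2(n\ell+K)+1$ periods, the plan reaches a state $\sigma^l$ with all players free. By Lemma 4(b), each period's requests are met with conditional probability at least $\exp(-e^{o(1/h)})$. Since $L=e^{o(1/h)}$, a bound of the same form holds for the whole plan.

Combine this with (8) and Lemma 2. For small $h$, after any shift and whatever the past, there is probability at least $q=\exp(-e^{c'/h})$ that shifts occur in at most $L$ further periods. Hence $\Pr(N>j(L+1))\le(1-q)^j$ for every $j$, which gives both claims. ■

The cycle construction in this proof works for any rational mixture of profiles whose payoff strictly exceeds $\mu$. The process therefore has rest points throughout the folk-theorem region. Nevertheless it selects among them.

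**Theorem 1** *Assume (A1)–(A3), and let the tests satisfy (T1)–(T3).*

*(i) For small $h$, almost surely there are finitely many paradigm shifts and play enters a cycle. From then on, play is the path of an $\varepsilon'$-Nash equilibrium of the repeated game, where $\varepsilon'=2\varepsilon/\min_i(1-\rho_i)\to0$.*

*(ii) As $h\to0$, the distance from the long-run average payoff vector to $S$ converges to zero in probability.*

*(iii) As $h\to0$, $h\log\log(N+3)\to c^*$ in probability.*

**Proof.** (i) By Lemma 5 there are final beliefs $b^1,\dots,b^n$. Under them the state evolves deterministically in a finite set, so it enters a cycle. By (T2), all players score hits along that cycle. Let $U_i(s)$ be $i$'s actual discounted payoff from a state $s$ of the cycle. He is best responding, so (7) gives

$$|W_{b^i}(s)-U_i(s)|\le\varepsilon/(1-\rho_i).\tag{9}$$

Following Kalai and Lehrer (1993b), consider the strategy profile that follows the cycle, and in which the opponents play according to $b^i$ after a first deviation by $i$ alone. By (7), no strategy of $i$ earns more than $W_{b^i}(s)+\varepsilon/(1-\rho_i)$ against it. With (9), this proves (i).

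(ii) The long-run average payoff $\hat v_i$ is the average of $U_i(s)$ over the states of the cycle. So (9) gives

$$\hat v_i\ge\min_sW_{b^i}(s)-o(1).\tag{10}$$

Fix $\eta>0$, and let $\xi$ satisfy Lemma 4(a) for all players at $c=c^*$. Each player's beliefs are the first terms, at most $N+1$ of them, of an independent sequence of random beliefs. By Lemma 5, $N\le\exp(e^{(c^*+\xi/2)/h})$ with probability tending to one. By Lemma 4(a) and a union bound, with probability tending to one no player $i$ ever draws a belief whose value at any state is below $d_i(c^*)-\eta$.

Then (10) gives $\hat v_i\ge d_i(c^*)-2\eta$ for all $i$. Since $\hat v\in F$, $F$ is compact and $\eta$ is arbitrary, (ii) follows.

(iii) Lemma 5 gives the upper bound, and there is nothing more to prove if $c^*=0$. Otherwise let $0<c<c^*$. No feasible payoff meets the demands $d(c)$. By compactness there is $\eta>0$ such that every $v\in F$ has $v_i<d_i(c)-2\eta$ for some $i$. By (10), some player's final belief must then have a value below $d_i(c)-\eta$. By Lemma 4(a), with probability tending to one, no player has such a belief among his first $\exp(e^{c/h})+1$ draws. Hence $N\ge\exp(e^{c/h})$ with probability tending to one. ■

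When $\varepsilon=0$, the equilibrium in (i) is exact. The next result describes the solution.

**Proposition 1** *Assume (A1). If some $v\in F$ has $v\ge\gamma$, then $S=\{v\in F:v\ge\gamma\}$. Otherwise $c^*>0$ and every point of $S$ is weakly Pareto efficient. If in addition $n=2$, then $S$ is the single Pareto efficient point $d(c^*)$.*

**Proof.** The first claim, and the positivity of $c^*$ in the other case, follow from $d(0)=\gamma$. If $c^*>0$, no feasible payoff strictly exceeds $d(c^*)$ in every coordinate, since it would also meet the demands at some $c<c^*$. This gives weak efficiency.

Let $n=2$, and suppose that $v\in S$ has, say, $v_2>d_2(c^*)$. Since $d_1(c^*)<\gamma_1\le\bar u_1$, mixing $v$ with a little of player 1's favorite profile gives a feasible payoff strictly above $d(c^*)$, a contradiction. So $d(c^*)$ is the only feasible payoff weakly above $d(c^*)$. ■

**Corollary 1** *Let each $\nu_i$ be uniform on the degenerate forecasts. In every $2\times2$ game that satisfies (A1), and in which the players have unique and different favorite profiles, $S$ is a single Pareto efficient point. In a symmetric prisoner's dilemma in which mutual cooperation uniquely maximizes total payoff, with $r_1=r_2$ and under the assumptions of Theorem 1, the long-run frequency of mutual cooperation tends to one in probability.*

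**Proof.** With degenerate forecasts, $V^T$ is the maximal position in generation $T$ of a branching random walk. An individual draws $y$ uniformly and has one child for each $a$, displaced by $u_i(a,y)$. The theorem of Hammersley (1974), Kingman (1975) and Biggins (1976) says that $V^T/T$ converges almost surely to $\inf_{\theta>0}\theta^{-1}\log\mathrm E\sum_ae^{\theta u_i(a,y)}$. By bounded convergence this limit is at most $\gamma_i$. Gibbs' inequality then gives $\gamma_i\ge u_i(\phi)$ for every $\phi\in\Delta(X)$ with $H(\phi)\ge\log|X_{-i}|=\log2$.

Give $i$'s three best profiles the weights $\frac12+t$, $\frac12-t-t^2$ and $t^2$. For small $t>0$ the entropy exceeds $\log2$, and the payoff exceeds the average of his two highest payoffs. So any mixture that gives $i$ at least $\gamma_i$ puts weight greater than $1/2$ on his favorite profile. This cannot hold for both players, and Proposition 1 applies.

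In the prisoner's dilemma the single point of $S$ is symmetric, so it is the payoff of mutual cooperation. Only mutual cooperation attains that total payoff, so Theorem 1(ii) gives the last claim. ■

Degenerate forecasts are not essential for cooperation. Take the prisoner's dilemma with the familiar payoffs $5,3,1,0$ (before normalization), equal patience, and forecasts uniform on $[0,1]$. Then $\gamma_i\ge(5+1)/2=3$, and Proposition 1 again gives $S=\{(3,3)\}$.

## 5 Cheap Talk and Bargaining

If the aspirations are jointly feasible, Theorem 1 only guarantees each player his aspiration. Cheap talk closes this gap. A player with many things to say typically believes that one of them will bring his opponents round.

Let $G^M$ be the game in which each player sends, along with his action, one of $M$ public and payoff-irrelevant messages. States and forecasts now include messages. In this section $X$ denotes the action profiles of $G$, and $\mu$ its usual minmax vector, which is also that of $G^M$.

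**Theorem 2** *Suppose that some feasible payoff of $G$ strictly exceeds $\mu$. In $G^M$, let each $\nu_i$ have full support. For each $y\in X_{-i}$, let it give probability greater than $1/M$ to the degenerate forecasts whose action profile is $y$. Let $S^M$ be the solution of $G^M$, which learning selects under the assumptions of Theorem 1.*

*(i) $S^M$ does not depend on the $\nu_i$. Its points are weakly Pareto efficient, and if $n=2$ it is a single Pareto efficient point.*

*(ii) As $M\to\infty$, every limit point of a sequence $v^M\in S^M$ solves*

$$\max_{v\in F,\ v\ge\mu}\ \min_i\Big(\frac{v_i-\mu_i}{\bar u_i-\mu_i}\Big)^{1/r_i}.\tag{11}$$

**Proof.** (i) Let $x^*$ be a favorite profile of player $i$. Call a node of his random tree *favorable* if its forecast is degenerate with action profile $x^*_{-i}$. From a favorable node, playing $x_i^*$ with each of the $M$ messages leads with certainty to $M$ different nodes. These are independently favorable, each with probability greater than $1/M$.

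The favorable nodes reached in this way form a supercritical Galton–Watson process. So, with a positive probability that does not depend on $\rho_i$, there is an infinite favorable path from the root, and then $V=\bar u_i$. Lemma 1 forces $\gamma_i=\bar u_i$.

The function $\psi_i$ depends on $\nu_i$ only through its support. Hence $S^M$ does not depend on the priors. If $\bar u\in F$, then $S^M=\{\bar u\}$. Otherwise Proposition 1 applies with $c^*>0$.

(ii) In $G^M$ the sum in (1) contains $M$ copies of each action. For an upper bound on $\psi_i$ we may use a minmax forecast with degenerate messages. Hence

$$\mu_i+\frac{\log M}{\lambda}\le\psi_i(\lambda)\le\mu_i+\frac{\log(M|X|)}{\lambda}.$$

Put $R_i(v)=\log\frac{\bar u_i-\mu_i}{v-\mu_i}$. Inverting and integrating gives

$$R_i(v)\log M\le I_i(v)\le R_i(v)\log(M|X|)\qquad\text{for }\mu_i<v\le\bar u_i.$$

In particular, $I_i(v)\to\infty$ as $v\downarrow\mu_i$. So $v^M$ strictly exceeds $\mu$, and minimizes $\max_iI_i(v_i)/r_i$ among the feasible payoffs that do so. Therefore

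$$\max_i\frac{R_i(v_i^M)}{r_i}\le\frac{\log(M|X|)}{\log M}\ \min_{v}\max_i\frac{R_i(v_i)}{r_i},$$

where the minimum is over those payoffs. The first factor on the right tends to one, and minimizing $\max_iR_i(v_i)/r_i$ is equivalent to (11). ■

For two equally patient players, (11) picks the efficient point on the segment from the minmax vector $\mu$ to the ideal point $\bar u$. This is the bargaining solution of Kalai and Rosenthal (1978). It coincides with that of Kalai and Smorodinsky (1975) when each player's highest payoff is compatible with the other's individual rationality. With unequal patience, the more patient player receives the larger share of his potential gain, unless both can have all of it.

## References

Biggins, J. D. (1976): "The First- and Last-Birth Problems for a Multitype Age-Dependent Branching Process," *Advances in Applied Probability*, 8, 446–459.

Chen, X., and H. He (2018): "Lower Deviation and Moderate Deviation Probabilities for Maximum of a Branching Random Walk," arXiv:1807.08263.

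Dekking, F. M., and B. Host (1991): "Limit Distributions for Minimal Displacement of Branching Random Walks," *Probability Theory and Related Fields*, 90, 403–426.

Foster, D. P., and H. P. Young (2003): "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior*, 45, 73–96.

Hammersley, J. M. (1974): "Postulates for Subadditive Processes," *Annals of Probability*, 2, 652–680.

Hu, Y. (2016): "How Big Is the Minimum of a Branching Random Walk?" *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 233–260.

Jindani, S. (2022): "Learning Efficient Equilibria in Repeated Games," *Journal of Economic Theory*, 205, 105551.

Kalai, E., and E. Lehrer (1993a): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

——— (1993b): "Subjective Equilibrium in Repeated Games," *Econometrica*, 61, 1231–1240.

Kalai, E., and R. W. Rosenthal (1978): "Arbitration of Two-Party Disputes under Ignorance," *International Journal of Game Theory*, 7, 65–72.

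Kalai, E., and M. Smorodinsky (1975): "Other Solutions to Nash's Bargaining Problem," *Econometrica*, 43, 513–518.

Kingman, J. F. C. (1975): "The First Birth Problem for an Age-Dependent Branching Process," *Annals of Probability*, 3, 790–801.

Noguchi, Y. (2015): "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," *Econometrica*, 83, 353–373.

Norman, T. W. L. (2006): "Learning to Forgive," Department of Economics Discussion Paper 296, University of Oxford.

——— (2012): "Almost-Rational Learning of Nash Equilibrium without Absolute Continuity," Department of Economics Discussion Paper 602, University of Oxford.

Pradelski, B. S. R., and H. P. Young (2012): "Learning Efficient Nash Equilibria in Distributed Systems," *Games and Economic Behavior*, 75, 882–897.

Wang, H., and M. Wu (2026): "How Learning Selects Equilibria and When It Leads to Collusion," arXiv:2610.36306.

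Weinstein, J. (2011): "Provisional Probabilities and Paradigm Shifts," working paper.

Yang, R., and M. Wu (2025): "Learning with Episodic Hypothesis Testing in General Games: A Framework for Equilibrium Selection," arXiv:2507.23149.
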